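# The Price of Monotone Networks in Difference-of-Convex Tube Model Predictive Control

Claude

*Autonomous unpublished manuscript*

***Abstract—*** Tube model predictive control (MPC) with difference-of-convex (DC) models imposes its dynamic constraints at every vertex of a box, and monotone models have been proposed as a remedy. We study the gain and the loss when both convex parts are input-convex networks with nonnegative weights. For ReLU networks of fixed depth and linearly entering controls, the dynamic constraints have an exact linear formulation of polynomial size. The price is curvature, already with two states and however wide the networks are. Ordinary input-convex networks approximate $\cos\omega(x_1-x_2)$ within $1/2$ on a fixed square with curvature $O(\omega^2)$. Monotone networks need $e^{\Theta(\omega)}$ with one hidden layer, $\Theta(\omega^3)$ at every larger fixed depth, and $\Omega(\omega^2\log^{1/16}\omega)$ at unrestricted depth. For Lipschitz functions of $x_1-x_2$, the worst-case width of the one-step successor of a box of radius $r$ correspondingly rises from $O(r)$ to $\Theta(1/\log(1/r))$, $\Theta(r^{2/3})$ and $\Omega(r\log^{1/32}(1/r))$.

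## 1 Introduction

A DC model $f\approx g-h$ turns robust nonlinear MPC into a sequence of convex programs. Replacing $h$ or $g$ by a tangent plane gives global bounds on the model, and these bounds propagate a tube over the horizon [1–4]. The functions $g,h$ can be learned as input-convex neural networks (ICNNs) [5]. The width of the tube then depends on the approximation error and on the curvature of $g$ and $h$.

A box in $n_x$ dimensions has $2^{n_x}$ vertices, and each contributes constraints. Doff-Sotta, A-Rahman and Cannon [1] end their paper by suggesting that monotonicity be enforced in training, so that the relevant vertices can be identified in advance. They also report that lower curvature improves closed-loop performance. We show that these two aims conflict when monotonicity is enforced in the usual way, by sign constraints on the weights.

The closest earlier work is by Bakaev et al. [6]. They prove that a single monotone ReLU network has an order-preserving gradient and cannot approximate $\max\{x_1,x_2\}$. They also give, in dimension three and above, convex increasing functions with order-preserving gradient that have no exact representation. The concave counterparts of these networks are studied on the Boolean cube in [7]. Such obstructions do not apply to a *difference* of two monotone networks, the architecture used in [8, 9]. With maxout units, every ReLU network splits exactly into such a difference [8, 10], but maxout units are not among the scalar activations of [1]. Trade-offs between accuracy and weight size are known for shallow networks without sign constraints [11]. We know of no earlier bounds on the extra curvature that sign constraints force on a difference of networks.

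We make three contributions: (i) an exact formulation of the dynamic constraints for monotone ReLU networks that does not enumerate vertices; (ii) matching upper and lower bounds on curvature and tube width at every fixed depth, for nonlinearities $\phi(x_1-x_2)$; (iii) a lower bound that holds for all depths and widths at once. The table summarizes (ii) and (iii).

| Networks $g,h$ | Least curvature, $\phi(t)=\cos\omega t$, error $\le1/2$ | Worst-case one-step width, $\phi$ 1-Lipschitz |
|---|---|---|
| ordinary, one hidden layer | $O(\omega^2)$ | $O(r)$ |
| monotone, one hidden layer | $e^{\Theta(\omega)}$ | $\Theta(1/\log(1/r))$ |
| monotone, fixed depth $\ge2$ | $\Theta(\omega^3)$ | $\Theta(r^{2/3})$ |
| monotone, any depth | $\Omega(\omega^2\log^{1/16}\omega)$ | $\Omega(r\log^{1/32}(1/r))$ |

Section 2 defines the models and relates tube width to curvature. Section 3 removes the vertex enumeration. Section 4 proves the estimates behind the lower bounds, and Section 5 gives the constructions and the main theorems.

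*Notation:* We write $y_+=\max\{y,0\}$, componentwise for vectors. A box of radius $r$ is a set $\{x:\|x-x^c\|_\infty\le r\}$. An affine minorant of a convex function $g$, such as a linearization, is denoted $\lfloor g\rfloor$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Monotone DC decomposition

### 2.1 System model

Consider the system
$$x[n+1]=f(x[n])+Bu[n]+w[n]$$
under a control law $u=v+Kx$. Box tubes treat each component of $f$ separately, so from now on $f$ denotes one scalar component. A *DC model* on a compact box $\Omega$ is a pair of convex functions $g,h$. Its error is $\epsilon=\sup_\Omega|f-g+h|$.

As in [1], the error bound is added to the disturbance. If $\mathcal X\subseteq\Omega$ is a tube cross-section, the corresponding side of the next cross-section must therefore contain, up to a shift by the disturbance, the interval
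$$\Big[\min_{\mathcal X}\{\lfloor g\rfloor-h+\lambda\}-\epsilon,\ \ \max_{\mathcal X}\{g-\lfloor h\rfloor+\lambda\}+\epsilon\Big].\tag{1}$$
The affine function $\lambda$ is the relevant component of $B(v+Kx)$.

### 2.2 Monotone input-convex networks

An ICNN of depth $L$ has hidden layers
$$\zeta_{l+1}=\sigma(\Theta_l\zeta_l+\Phi_lx+b_l),\qquad l=0,\dots,L-1,\qquad\zeta_0=0,$$
and output $\Theta_L\zeta_L+\Phi_Lx+b_L$. Here $\Theta_l\ge0$, and the scalar activation $\sigma$ is convex and nondecreasing. We call the network *monotone* if also $\Phi_l\ge0$ for $l<L$. A monotone DC model is a pair of such networks.

The sign of $\Phi_L$ is immaterial, because adding one linear function to both $g$ and $h$ leaves (1) unchanged. For the same reason, nothing is gained by requiring only that $g$ and $h$ be increasing functions.

On a compact interval, $\sigma$ is a uniform limit of functions formed from a constant and a nonnegative combination of shifted ReLUs. Every monotone network is thus a uniform limit on $\Omega$ of monotone ReLU networks of the same depth. The estimates of Section 4 are preserved under such limits, so we work with ReLU.

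By duplicating shared neurons and absorbing the weights $\Theta_l$, a monotone ReLU network can be written on a finite rooted forest:
$$g=\ell_0+\sum_{j\text{ a root}}(z_j)_+,\qquad z_j=\ell_j+\sum_{i\text{ a child of }j}(z_i)_+.\tag{2}$$
Here $\ell_0$ is affine, and $\ell_j(x)=\alpha_j^\top x+b_j$ with $\alpha_j\ge0$ at each node $j$. A path from a root has at most $L$ nodes. If the layers have width $m$, there are at most $m+\dots+m^L$ nodes.

### 2.3 Curvature and tube width

Define the *curvature* of a DC model at radius $r$ by
$$\kappa_r=r^{-2}\sup\big\{(g+h)(x^c+d)-2(g+h)(x^c)+(g+h)(x^c-d)\big\}.$$
The supremum is over centres $x^c$ of boxes of radius $r$ in $\Omega$, and over $\|d\|_\infty\le r$. This is a worst-case counterpart of the finite-difference training penalty in [1].

For each such box, take the infimum of the length of (1) over all affine minorants and all affine $\lambda$. Let $W_r$ be the supremum of the result over the boxes. A lower bound on $W_r$ therefore applies to every rule for choosing linearization points and feedback gains.

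**Lemma 1 (Width and curvature).** *If $f$ varies by at most $o_r$ on each box of radius $r$ in $\Omega$, then*
$$2\epsilon+\tfrac12r^2\kappa_r\le W_r\le o_r+4\epsilon+2r^2\kappa_r.$$
*The upper bound holds with $\lambda=0$ and linearization at the centre.*

*Proof.* Bound the maximum in (1) from below, and the minimum from above, by the means of the values at $x^c\pm d$. The lower bound follows from $\lfloor g\rfloor(x^c)\le g(x^c)$ and $\lfloor h\rfloor(x^c)\le h(x^c)$.

With linearization at $x^c$, the function $g-\lfloor g\rfloor$ is nonnegative and vanishes at $x^c$. Its value at $x^c+d$ is then at most its second difference, hence at most $r^2\kappa_r$. The same holds for $h$, and the upper bound follows. ∎

## 3 Tube constraints without vertex enumeration

Monotonicity need not exclude any vertex.

**Example 1.** Let $g(x)=\sum_i(\frac12x_i+(x_i)_+)$ and $h(x)=\sum_i(x_i-1)_+$. Both networks are monotone, and $g-h$ is strictly increasing. Linearizing at $x^\circ=(2,\dots,2)$ gives $g-\lfloor h\rfloor=n_x+\frac12\|x\|_1$. The boxes with sides $[-3,2]$ or $[-2,3]$ all contain $x^\circ$. Each of the $2^{n_x}$ choices of lower and upper bounds gives the unique maximizer in one of them.

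The sign constraints do help in another way. Both endpoints of (1) require maximizing a monotone network plus a linear function $p^\top x$. Absorb $\ell_0$ into this function and a constant. Let $\tilde g(\xi)$ be the output of (2) when each node $j$ receives its own copy $\xi_j$ of the input.

**Theorem 2 (Exact reformulation).** *For a monotone ReLU network with $\ell_0=0$, any $p$, and any box $\mathcal X=[\underline x,\bar x]$,*
$$\max_{x\in\mathcal X}\{g(x)+p^\top x\}=\min_{\xi_j\in\mathcal X}\Big\{\tilde g(\xi)+\sum_{i=1}^{n_x}\max\Big\{p_i\underline x_i,\ p_i\bar x_i+\sum_j\alpha_{ji}(\bar x_i-\xi_{ji})\Big\}\Big\}.\tag{3}$$
*Hence, for width $m$, fixed depth $L$ and given linearizations and gain, containment of (1) in an interval is equivalent to $O(n_xm^L)$ linear inequalities in the tube bounds, $v$, and $O(n_xm^L)$ auxiliary variables.*

*Proof.* ReLU is nondecreasing and 1-Lipschitz, so $g(x)\le\tilde g(\xi)+\sum_j\alpha_j^\top(x-\xi_j)_+$. This majorant is convex and separable in $x$. Adding $p^\top x$ and maximizing each coordinate at an endpoint proves "$\le$".

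For the converse, induction on (2) gives $\tilde g(\xi)=\max_\mu\sum_j\mu_j\ell_j(\xi_j)$, where $\mu_j\in[0,1]$ and the value of $\mu$ at a child is at most that at its parent. Write the $i$th inner maximum in (3) as a maximum over the weight $y_i\in[0,1]$ given to its second entry. The resulting objective is affine in $\xi$ and in $(\mu,y)$ separately. By the minimax theorem we may minimize over $\xi$ first. With $d=\bar x-\underline x$, the right side of (3) becomes
$$\max_{\mu,y}\Big\{\sum_j\mu_j\ell_j(\underline x)+\sum_{i,j}\alpha_{ji}d_i\min\{\mu_j,y_i\}+p^\top\underline x+\sum_ip_id_iy_i\Big\}.$$

Round all entries of $(\mu,y)$ to $0$ or $1$ at a common threshold, uniformly distributed in $(0,1)$. This preserves the constraints and the mean of the objective. For binary $(\mu,y)$ the objective is $\sum_j\mu_j\ell_j(x)+p^\top x\le g(x)+p^\top x$, where $x_i=\underline x_i+d_iy_i$. This proves (3).

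The linear formulation uses one epigraph variable for each ReLU and each inner maximum. ∎

**Remark 1.** The rounding argument is the classical one for closure problems [12]. What matters here is that (3) is jointly convex in $\xi$ and the box, which is a decision variable in MPC. The theorem concerns the dynamic constraints only, and the maximization of the stage cost must be treated separately.

## 4 Curvature of monotone models

In Sections 4 and 5 we take
$$\Omega=[-2,2]^2,\qquad0<r\le\tfrac12,\qquad f(x)=\phi(x_1-x_2),$$
and use coordinates $s=x_1+x_2$ and $t=x_1-x_2$. Throughout this section $(g,h)$ is a monotone model of depth $L$ and error $\epsilon$.

### 4.1 Switching curves

Take the union of the forests of $g$ and $h$. Put $e_j=1$ on the first and $e_j=-1$ on the second. Since $\alpha_j\ge0$, we can write
$$\ell_j=a_j(s-\beta_jt)+b_j,\qquad a_j\ge0,\quad|\beta_j|\le1.$$
We may assume $a_j>0$ by adding a small multiple of $s$ to each $\ell_j$ and passing to the limit.

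Each $z_j$ then increases strictly from $-\infty$ to $\infty$ as a function of $s$. Let $c_j(t)$ be its zero, and define the *switching curve*
$$\gamma_j(t)=\max\{c_i(t):i=j\text{ or }i\text{ is an ancestor of }j\}.$$
Thus $\gamma_j\ge\gamma_i$ whenever $i$ is an ancestor of $j$. For fixed $t$, delete each edge whose endpoints have different values of $\gamma(t)$. The remaining connected components are the *clusters* at $t$.

It helps to read $t$ as time and node $j$ as a particle of mass $a_j$ at position $\gamma_j(t)$. Part (b) below is then the momentum rule familiar from sticky particle dynamics [13], although here clusters may also split.

**Lemma 3 (Switching curves).** *Let $J=\{j:|\gamma_j(0)|\le2\}$ and $M=\sum_{j\in J}a_j$.*

*(a) Each $\gamma_j$ is piecewise affine and 1-Lipschitz, and $\gamma_j'$ has total variation at most $4L-2$.*

*(b) For all but finitely many $t$, the nodes of each cluster $\mathcal C$ have a common slope $\gamma_j'(t)$, and $\sum_{j\in\mathcal C}a_j(\gamma_j'(t)-\beta_j)=0$.*

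*(c) $M\le2\kappa_r$.*

*(d) Let $\chi$ be a continuous probability density supported in $[-1,1]$, and let $F(t)=\int(g-h)(s,t)\chi(s)\,ds$. On $[-1,1]$ we have $|F-\phi|\le\epsilon$, the derivative $F'$ is Lipschitz, and almost everywhere*
$$F''=\sum_{j\in J}e_ja_j\,\chi(\gamma_j)\,\beta_j\gamma_j'.\tag{4}$$

*Proof.* (a) The set $\{z_j\le0\}$ is a convex polyhedron, so $c_j$ is concave and piecewise affine. It is 1-Lipschitz because $z_j$ is nondecreasing in the directions $(s,t)=(1,\pm1)$. Hence $\gamma_j$ is piecewise affine and 1-Lipschitz.

Let $\Sigma$ be the sum of the curves $c_i$ in the definition of $\gamma_j$. It is concave and $L$-Lipschitz. The function $\gamma_j-\Sigma=\max_i(c_i-\Sigma)$ is convex and $(L-1)$-Lipschitz. So $\gamma_j'$ has variation at most $2L+2(L-1)$.

(b) Let $i$ be the node of $\mathcal C$ nearest the root, so that $\gamma_i(t)=c_i(t)$. A descendant $j$ belongs to $\mathcal C$ exactly when $c_k(t)\le c_i(t)$ for all $k$ on the path from $i$ to $j$. For $s$ just above $c_i(t)$, expanding (2) therefore gives $z_i=\sum_{j\in\mathcal C}\ell_j$. By continuity,
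$$\sum_{j\in\mathcal C}\ell_j(\gamma_i(t),t)=0.$$
Apart from finitely many $t$, the clusters are locally constant. Differentiating proves (b).

(c) Expanding (2) gives
$$g\pm h=\text{affine}+\sum_j\varepsilon_j\,\ell_j\,\mathbf 1\{s>\gamma_j(t)\},\tag{5}$$
where $\varepsilon_j=1$ for the sum and $\varepsilon_j=e_j$ for the difference. Both functions are continuous and piecewise affine, so their gradients are obtained by differentiating only the affine terms. In particular,
$$(g+h)(s,0)=\text{affine}+\sum_ja_j(s-\gamma_j(0))_+.$$
For $|s|\le2+2r$, the box of radius $r$ centred at $(s/2,s/2)$ lies in $\Omega$. The second difference with $d=(r,r)$ gives
$$\sum_ja_j\big(2r-|s-\gamma_j(0)|\big)_+\le r^2\kappa_r.$$
Integrating over these $s$ yields $4r^2M\le(4+4r)r^2\kappa_r$.

(d) The first claim follows by averaging. From (5),
$$F'(t)=\text{const}-\sum_je_ja_j\beta_j\int_{\gamma_j(t)}^\infty\chi(s)\,ds.$$
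Differentiate, and note that $\chi(\gamma_j(t))=0$ for $j\notin J$ and $|t|\le1$. ∎

### 4.2 One hidden layer

With one hidden layer, all neuron directions lie in a quadrant. The next estimate is an analogue of the severe ill-posedness of limited-angle tomography [14].

**Proposition 4 (One hidden layer).** *If $L=1$, then for every integer $m\ge2$ there is a polynomial $P$ of degree at most $m$ with*
$$|\phi-P|\le\epsilon+2^{-m}\kappa_r\quad\text{on }[-\tfrac18,\tfrac18].$$

*Proof.* Let $\chi$ be the $m$-fold convolution of the uniform density on $[-1/m,1/m]$. Each factor is bounded by $m/2$ and has a derivative of total mass $m$. Hence $\chi^{(m-2)}$ is Lipschitz with constant $m^m/2$.

Here $\gamma_j$ is affine with slope $\beta_j$. By (4) and Lemma 3(c), $F^{(m)}$ is Lipschitz with constant $m^m\kappa_r$. On $[-\frac18,\frac18]$, the Taylor polynomial of $F$ of degree $m$ at $0$ has error at most
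$$\frac{m^m\kappa_r}{8^{m+1}(m+1)!}\le(e/8)^m\kappa_r\le2^{-m}\kappa_r.\qquad∎$$

### 4.3 Fixed depth

For the rest of this section let $\chi(s)=(1-|s|)_+$ and $0<\delta\le\frac14$. A *window* is an interval $[t,t+3\delta]\subseteq[0,1]$ with $t\in\delta\mathbb Z$. Define
$$A_\delta=\min_{\text{windows}}\big|\phi(t+3\delta)-3\phi(t+2\delta)+3\phi(t+\delta)-\phi(t)\big|.$$

The corresponding third difference of $F$ is the integral of $F''$ against a difference of two tent functions of height $\delta$. This kernel has integral zero and is bounded by $\delta$. Thus for every window $U$ and every constant $\mu$,
$$A_\delta-8\epsilon\le\delta\int_U|F''-\mu|\,dt.\tag{6}$$
A subinterval of $[0,1]$ of length $\tau\ge4\delta$ contains at least $\lfloor\tau/(4\delta)\rfloor\ge\tau/(8\delta)$ non-overlapping windows.

**Proposition 5 (Fixed depth).** $A_\delta\le8\epsilon+192L\delta^3\kappa_r$.

*Proof.* On $[0,1]$, the function $\chi(\gamma_j)$ is bounded by $1$ and has variation at most $1$. By (4) and Lemma 3(a), $F''$ has variation at most $4LM$. Its variation inside some window is therefore at most $32\delta LM$. Apply (6) to that window, with $\mu$ a value of $F''$ inside it, and use $M\le2\kappa_r$. ∎

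### 4.4 Arbitrary depth

When $L$ is unrestricted, a single switching curve can oscillate arbitrarily fast. We show that the curves cannot do so collectively, because the forest limits which nodes can share a cluster.

Define a measure $\nu$ on triples $(i,j,t)$ such that $t\in[0,1]$ and the nodes $i,j\in J$ lie in one cluster $\mathcal C$ at $t$:
$$d\nu=\frac{a_ia_j}{\sum_{k\in\mathcal C}a_k}\,dt.$$
It is symmetric in $i,j$, and summing over $j$ gives at most $a_i\,dt$.

**Lemma 6 (Crossings are rare).** *Let $\eta=1/m$ for an integer $m\ge2$, and let $I\subseteq[0,1]$ be an interval of length $\tau$. Suppose that $G\subseteq J$ and numbers $V_j\in[-1,1]$ satisfy*
$$|\gamma_j(t)-\gamma_j(t')-V_j(t-t')|\le\eta^7\tau/6\qquad(j\in G,\ t,t'\in I).\tag{7}$$
*Call $(i,j,t)\in G\times G\times I$ a* crossing *if $i,j$ share a cluster at $t$ and $V_i-V_j\ge\eta$. The crossings have $\nu$-measure at most $120\eta\tau M$.*

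*Proof.* Rescale $s$ and $t$ so that $\tau=1$, and put $\theta=\eta^7/6$. Let $\rho\in\{1,\eta^2,\eta^4\}$. Call a crossing $(i,j,t)$

- *left-steep at $\rho$* if every crossing $(i,j',t-d)$ with $\eta^6\le d\le\rho$ satisfies $V_{j'}-V_j\ge\eta d/(4\rho)$;
- *right-steep at $\rho$* if every crossing $(i',j,t+d')$ with $\eta^6\le d'\le\rho$ satisfies $V_i-V_{i'}\ge\eta d'/(4\rho)$.

We first show that every crossing is left-steep or right-steep at each $\rho$. Suppose that $(i,j',t-d)$ and $(i',j,t+d')$ violate the two conditions. Consider the clusters
$$\mathcal C_-\ni i,j'\ \text{ at }t-d,\qquad\mathcal C_0\ni i,j\ \text{ at }t,\qquad\mathcal C_+\ni i',j\ \text{ at }t+d'.$$
Their union is connected in the forest, so it contains a node that is an ancestor of all its other nodes. That node lies in one of the three clusters. At the time of that cluster, every node of the union is at or above the position of the cluster. Write $s_0=\gamma_i(t)=\gamma_j(t)$ and consider the three cases.

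*The cluster is $\mathcal C_0$.* Then $\gamma_{j'}(t)\ge\gamma_i(t)$. These two curves agree at $t-d$, so (7) gives $\gamma_{j'}(t)-\gamma_i(t)\le-\eta d+2\theta<0$, a contradiction.

*The cluster is $\mathcal C_+$.* Follow $i$ back to time $t-d$, and then $j'$ forward. By (7),
$$s_0+V_jd'-\theta\le\gamma_j(t+d')\le\gamma_{j'}(t+d')\le s_0-V_id+V_{j'}(d+d')+2\theta.$$
Hence $(V_{j'}-V_j)(d+d')\ge\eta d-3\theta\ge\eta d/2$. Since $d+d'\le2\rho$, this contradicts the choice of $(i,j',t-d)$.

*The cluster is $\mathcal C_-$.* In the same way,
$$s_0-V_id-\theta\le\gamma_i(t-d)\le\gamma_{i'}(t-d)\le s_0+V_jd'-V_{i'}(d+d')+2\theta.$$
Hence $(V_i-V_{i'})(d+d')\ge\eta d'/2$, which contradicts the choice of $(i',j,t+d')$.

As there are three values of $\rho$, every crossing is steep on the same side at two values $\rho>\rho'$. Fix such a pair and a node $i$. Let $T$ be the set of times $t$ at which some crossing $(i,j,t)$ is left-steep at both values.

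Within an interval of length $\rho$, take points $t_1<\dots<t_n$ of $T$ with gaps at least $\eta^6$. Let $j_1,\dots,j_n$ be the corresponding partners of $i$. Steepness at $\rho$ makes the sequence $V_{j_k}$ nonincreasing. Steepness at $\rho'$ makes it fall by at least $\eta^7/(4\rho')$ across each gap of length at most $\rho'$. Its total fall is at most $2$, and at most $\rho/\rho'$ gaps are longer than $\rho'$. Therefore
$$n\le1+\rho/\rho'+8\rho'/\eta^7.$$
Choose $n$ maximal. Using $\eta^4\le\rho'\le\eta^2\rho$, the part of $T$ in this interval has length at most $2\eta^6n\le20\eta\rho$. Since $1/\rho$ is an integer, $|T|\le20\eta$.

The crossings that are left-steep at $\rho$ and $\rho'$ thus have measure at most $20\eta M$. For right-steep crossings, fix $j$ and apply the same count to its partners, whose slopes again decrease with time. Summing over two sides and three pairs proves the lemma. ∎

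**Proposition 7 (Arbitrary depth).** *For every depth,*
$$A_\delta\le8\epsilon+C\delta^2(\log(1/\delta))^{-1/16}\kappa_r.$$

*Proof.* Let $m=\lfloor\frac12(\log(1/\delta))^{1/16}\rfloor$. If $m<2$, the claim follows from (6) with $\mu=0$ and $|F''|\le M$. Otherwise put $\eta=1/m$ and $N=12m^7$.

*Choice of scale.* We use the standard orthogonality argument of quantitative differentiation (cf. [15]). Partition $[0,1]$ into intervals of length $N^{-k}$, and let $V_j^k$ be the step function equal to the mean of $\gamma_j'$ on each. The increments $V_j^{k+1}-V_j^k$ are orthogonal in $L^2[0,1]$, and their squared norms sum to at most $1$. So some $k\in\{1,\dots,mN^2\}$ satisfies
$$\sum_{j\in J}a_j\|V_j^{k+1}-V_j^k\|_2^2\le\eta M/N^2.\tag{8}$$
Fix this $k$, and write $V_j=V_j^k$ and $\tau=N^{-k}$. Then $4\delta\le\tau\le\eta$, because
$$mN^2\log N+\log4\le1008m^{16}+\log4\le(2m)^{16}\le\log(1/\delta).$$

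Call $j$ *straight* on a partition interval $I$ of length $\tau$ if $\int_I|V_j^{k+1}-V_j|\le\tau/N$. The piecewise linear interpolant of $\gamma_j$ with mesh $\tau/N$ has error at most $\tau/(2N)$. Straight nodes therefore satisfy (7), as $2/N=\eta^7/6$. By (8) and the Cauchy–Schwarz inequality, the sum of $a_j\tau$ over non-straight pairs $(j,I)$ is at most $\eta M$.

*Mean slopes within clusters.* Put $D=\int|V_i-V_j|\,d\nu$. The integrand is at most $2$. Triples containing a non-straight node have measure at most $2\eta M$. By Lemma 6, crossings of straight nodes and their reversals have measure at most $240\eta M$. On all other triples the integrand is below $\eta$. Hence
$$D\le485\eta M.$$

Write $\chi_j=\chi(\gamma_j(t))$. This number is constant on each cluster, and a cluster on which it is nonzero lies in $J$. Define
$$R_{\mathcal C}=\sum_{j\in\mathcal C}a_j\chi_j(\gamma_j'-\beta_j)V_j.$$
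By Lemma 3(b), we may subtract from $V_j$ its $a$-weighted mean over $\mathcal C$ without changing $R_{\mathcal C}$. Since $|\gamma_j'-\beta_j|\le2$, this gives
$$\int_0^1\sum_{\mathcal C}|R_{\mathcal C}|\,dt\le2D.\tag{9}$$

*Approximation of $F''$ by a step function.* We use the two identities
$$(\gamma_j'-V_j)^2=(\gamma_j'-V_j)(\beta_j-V_j)+(\gamma_j'-\beta_j)(\gamma_j'-V_j),\tag{10}$$
$$\beta_j\gamma_j'=(2\beta_jV_j-V_j^2)+(\gamma_j'-V_j)^2+(\gamma_j'-\beta_j)(2V_j-\gamma_j').\tag{11}$$
Multiply them by $a_j\chi_j$ and sum over a cluster. By Lemma 3(b), their last terms become $-R_{\mathcal C}$ and $2R_{\mathcal C}$.

The first term on the right of (10) is bounded by $4$ and has integral zero on each $I$. Also $\chi_j$ varies by at most $\tau$ on $I$. With (9), this gives
$$\int_0^1\sum_{j\in J}a_j\chi_j(\gamma_j'-V_j)^2\,dt\le4\tau M+2D.\tag{12}$$

Let $S$ be the step function equal on each $I$ to $\sum_{j\in J}e_ja_j\chi_j(2\beta_jV_j-V_j^2)$, with $\chi_j$ evaluated at the left endpoint of $I$. The sign $e_j$ is constant on clusters. Thus (4), (9), (11) and (12) give
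$$\int_0^1|F''-S|\,dt\le3\tau M+(4\tau M+2D)+4D\le C\eta M.$$

Finally, sum (6) over at least $1/(8\delta)$ non-overlapping windows, each contained in one partition interval. This yields $A_\delta-8\epsilon\le C\delta^2\eta M$, and Lemma 3(c) completes the proof. ∎

## 5 Optimality and tube width

### 5.1 Matching constructions

We use three classical facts about polynomials of degree at most $m$ on a fixed interval $[-b,b]$ [16]. Their constants depend only on $b$.

- (Jackson) A $\Lambda$-Lipschitz function is within $C\Lambda/m$ of such a polynomial.
- (Markov) $\|P'\|_\infty\le m^2\|P\|_\infty/b$.
- (Bernstein) Every such polynomial is at distance at least $c/m$ from $|t|$.

**Proposition 8 (Constructions).** *Let $\psi$ be defined on $[-4,4]$. Then $\psi(x_1-x_2)$ is a uniform limit on $\Omega$ of ReLU models $g-h$ for which $\limsup\kappa_r$ is at most*

*(a) $4\|\psi''\|_\infty$, with ordinary ICNNs of depth one, if $\psi\in C^2$;*

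*(b) $m^411^m\|\psi\|_\infty$, with monotone networks of depth one, if $\psi$ is a polynomial of degree at most $m$, where $m\ge1$;*

*(c) $8(|\psi''(-4)|+\int|\psi'''|)$, with monotone networks of depth two, if $\psi\in C^3$.*

*Proof.* It suffices to give $g,h$ as integrals of networks, since their Riemann sums converge uniformly.

(a) Write $\psi(y)=\text{affine}+\int_{-4}^4\psi''(b)(y-b)_+\,db$ with $y=x_1-x_2$, and split the integral by the sign of $\psi''$. Then $g+h$ has second derivative $|\psi''|$ in $y$. A step $d$ changes $y$ by at most $2r$.

(b) The function $\theta\mapsto\psi(x_1+\theta x_2)$ is a polynomial of degree at most $m$. Lagrange extrapolation to $\theta=-1$ gives
$$\psi(x_1-x_2)=\sum_{i=0}^m\lambda_i\,\psi\big(x_1+\tfrac imx_2\big),\qquad\sum_i|\lambda_i|\le\sum_i\frac{(2m)^m}{i!\,(m-i)!}\le11^m.$$
Apply the construction in (a) to each term with $y=x_1+\frac imx_2$. The neurons are now monotone, and Markov's inequality bounds $\psi''$.

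(c) For $y\in[-6,6]^2$ define
$$p(y)=\int_{-6}^6\big[(y_1-b)_++(y_2-b)_+\big]\,db,\qquad q(y)=\int_{-6}^6\big(y_2-b+(y_1-b)_+\big)_+\,db.$$
Both integrands are monotone networks of depth at most two, and $p=\frac12(y_1+6)^2+\frac12(y_2+6)^2$. They coincide if $y_1\le y_2$. Otherwise the second equals $(y_1+y_2-2b)_+$, so $q=(\frac12(y_1+y_2)+6)^2$. In both cases
$$p-q=\tfrac14(y_1-y_2)_+^2.$$

Let $\mu$ be the signed measure on $[-4,4]$ with density $\psi'''$ and an atom $\psi''(-4)$ at $-4$. Taylor's formula gives
$$\psi(x_1-x_2)=\text{affine}+2\int(p-q)(x_1-\theta,x_2)\,d\mu(\theta).$$
Assign the terms with positive coefficients to $g$ and the others to $h$. Then $g+h=\text{affine}+2\int(p+q)\,d|\mu|$. Since $p+q$ is $2p$ minus a convex function, its second differences are at most $4r^2$. ∎

### 5.2 Main results

In both of the following theorems the network width is unrestricted. The lower bounds allow any convex nondecreasing activation, and the upper bounds use ReLU.

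**Theorem 9 (Least curvature).** *Let $f(x)=\cos\omega(x_1-x_2)$ on $[-2,2]^2$, with $\omega\ge100$, and let $0<r\le\frac12$. Let $\kappa^*$ be the infimum of $\kappa_r$ over models with $\epsilon\le\frac12$ in the stated class. Then*

*(i) $\kappa^*\le C\omega^2$ for ordinary ICNNs of depth one;*

*(ii) $e^{c\omega}\le\kappa^*\le e^{C\omega}$ for monotone networks of depth one;*

*(iii) $c\omega^3/L\le\kappa^*\le C\omega^3$ for monotone networks of depth $L\ge2$;*

*(iv) $\kappa^*\ge c\omega^2(\log\omega)^{1/16}$ for monotone networks of unrestricted depth.*

*Proof.* The upper bounds follow from Proposition 8. For (ii), first use Jackson's theorem to approximate $\cos\omega t$ within $\frac14$ by a polynomial of degree $O(\omega)$.

For the lower bound in (ii), put $m=2\lfloor\omega/(8\pi)\rfloor-1\ge5$. The function $\cos\omega t$ alternates between $\pm1$ at $m+2$ points of $[-\frac18,\frac18]$. No polynomial of degree at most $m$ approximates it there with error below $1$. Proposition 4 therefore gives $\kappa_r\ge2^{m-1}$.

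For (iii) and (iv), take $\delta=\pi/\omega$. Then $A_\delta=8$ and $8\epsilon\le4$, so Propositions 5 and 7 give the claims. ∎

**Theorem 10 (Tube width).** *Let $W^*(r)=\sup_\phi\inf_{(g,h)}W_r$, where $\phi$ ranges over 1-Lipschitz functions and $(g,h)$ over models of $\phi(x_1-x_2)$ on $[-2,2]^2$, of any accuracy, in the stated class. For $r$ below an absolute constant,*

*(i) $W^*\le Cr$ for ordinary ICNNs of depth one;*

*(ii) $c/\log(1/r)\le W^*\le C/\log(1/r)$ for monotone networks of depth one;*

*(iii) $cL^{-1/3}r^{2/3}\le W^*\le Cr^{2/3}$ for monotone networks of depth $L\ge2$;*

*(iv) $W^*\ge cr(\log(1/r))^{1/32}$ for monotone networks of unrestricted depth.*

*Proof.* For the lower bounds take $\phi(t)=\omega^{-1}\cos\omega t$. Either $\epsilon>1/(2\omega)$, or Theorem 9 applies to $(\omega g,\omega h)$. Lemma 1 therefore gives
$$W_r\ge\omega^{-1}\min\{1,\tfrac12r^2\kappa^*\}.$$
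In cases (ii), (iii) and (iv) choose, respectively,
$$\omega=C\log(1/r),\qquad\omega=(L/r^2)^{1/3},\qquad\omega=r^{-1}(\log(1/r))^{-1/32}.$$
Each choice makes $r^2\kappa^*\ge c$.

For the upper bounds use Lemma 1 with $o_r=4r$. Mollifying $\phi$ at scale $\delta$ gives $\psi$ with $|\phi-\psi|\le\delta$, $|\psi''|\le C/\delta$ and $|\psi'''|\le C/\delta^2$. Proposition 8(a) with $\delta=r$ proves (i), and Proposition 8(c) with $\delta=r^{2/3}$ proves (iii). For (ii), assume $\phi(0)=0$ and take the largest $m$ with $m^411^m\le1/r$. Jackson's theorem and Proposition 8(b) give $W_r\le Cr+C/m$. ∎

The loss at unrestricted depth also occurs for a single twice differentiable function, although every such function has an exact DC decomposition on $\Omega$ [17].

**Theorem 11 (A fixed system).** *There is $\phi\in C^2$ such that, for each $r\in(0,\frac12]$, every sequence of monotone models of $\phi(x_1-x_2)$ on $[-2,2]^2$ with $\epsilon\to0$ has $\kappa_r\to\infty$, whatever the depths. Ordinary ICNNs of depth one achieve $\epsilon\to0$ with $\kappa_r\le C$.*

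*Proof.* Let $\delta_k=2^{-2^k}$ and $\phi(t)=\sum_{k\ge1}k^{-2}\delta_k^2\cos(\pi t/\delta_k)$. The twice differentiated series converges uniformly, so Proposition 8(a) gives the second claim.

Put $\delta=\delta_k$. On every window, the $k$th term has a third difference of magnitude $8k^{-2}\delta^2$. The earlier terms contribute at most $\delta^3\sum_{i<k}\pi^3/\delta_i\le2\pi^3\delta^{5/2}$, and the later terms at most $16\delta^4$. Hence $A_\delta\ge k^{-2}\delta^2$ for all large $k$. Proposition 7 gives $\liminf\kappa_r\ge c\,2^{k/16}k^{-2}$ for all these $k$. ∎

**Remark 2.** Add $Q(x)=C[(x_1+x_2+5)^2+(x_1+3)^2+(x_2+3)^2]$ to the function in Theorem 11. For large $C$, the sum is convex and increasing on $\Omega$, with order-preserving gradient. Since $Q$ is a uniform limit of monotone networks, the sum cannot be one. Thus the necessary conditions of [6] are insufficient even for approximation in the plane.

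**Remark 3.** At depth one, oscillation is not needed for the loss. An ordinary ICNN represents $|x_1-x_2|$ exactly. For a monotone model of depth one, Proposition 4 and Bernstein's bound with $m=\lceil2\log_2(1/r)\rceil$ give $\epsilon+r^2\kappa_r\ge c/m$. Hence $W_r\ge c/\log(1/r)$. The networks tested in [1] have one hidden layer.

**Remark 4.** Fix any $\rho>0$. The map $x\mapsto(\rho\phi(x_1-x_2),0)$ is $2\rho$-Lipschitz in the maximum norm when $\phi$ is 1-Lipschitz. By Theorem 10(iv), for small $r$ there is such a $\phi$ for which every monotone model gives some box of radius $r$ a successor with a side longer than $2r$. So arbitrarily strong contraction can be lost, whatever the gain and linearization points. This statement concerns one step and the worst box. A particular closed-loop trajectory need not meet that box.

**Remark 5.** The lower bounds extend to $n_x>2$ by fixing the remaining coordinates. Reversing the orientation of an axis does not avoid them either. Adding a function of $s$ to $f$ only shifts the target of $F$ by a constant. The lower bounds of Theorem 9 therefore also hold for $\cos\omega(x_1-x_2)+\cos\omega(x_1+x_2)$, which is invariant under such reversals.

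## 6 Conclusions

For ReLU models of fixed depth with linearly entering controls, nonnegative weights replace the vertex enumeration in the dynamic constraints by an exact linear system of polynomial size. They also force curvature that no training penalty can remove. For the nonlinearities studied here, a second hidden layer reduces this cost from exponential to cubic in the frequency, and no larger fixed depth improves the order. No depth brings it within a constant factor of an ordinary one-layer ICNN.

The exact order at unrestricted depth remains open between $\omega^2(\log\omega)^{1/16}$ and $\omega^3$. The exponent $1/16$ has not been optimized, and its constants make that bound an asymptotic one. It is also open whether Theorem 2 has a version whose size is polynomial in the depth.

## References

[1] M. Doff-Sotta, Z. A-Rahman and M. Cannon. Computationally tractable robust nonlinear model predictive control using DC programming. arXiv:2602.01164, 2026.

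[2] M. Doff-Sotta and M. Cannon. Difference of convex functions in robust tube nonlinear MPC. *IEEE Conference on Decision and Control*, 2022.

[3] Y. Lishkova and M. Cannon. A successive convexification approach for robust receding horizon control. arXiv:2302.07744.

[4] F. Badalamenti, J. A. Borja-Conde, F. Fele, T. Alamo and D. Limon. Configuration-constrained tube MPC for difference-of-convex nonlinear systems. arXiv:2609.07809, 2026.

[5] B. Amos, L. Xu and J. Z. Kolter. Input convex neural networks. *International Conference on Machine Learning*, 2017.

[6] E. Bakaev, F. Brunck, C. Hertrich, D. Reichman and A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.

[7] J. Bilmes and W. Bai. Deep submodular functions. arXiv:1701.08939, 2017.

[8] J. P. Zimmermann and G. Loho. Hidden monotonicity: explaining deep neural networks via their DC decomposition. arXiv:2601.07700, 2026.

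[9] J. Fingerhut, L. Koller and M. Althoff. Training mixed-monotone neural networks for verification without set propagation. arXiv:2610.30853, 2026.

[10] C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.

[11] Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. arXiv:2304.01561.

[12] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science* 22, 1976.

[13] Y. Brenier and E. Grenier. Sticky particles and scalar conservation laws. *SIAM Journal on Numerical Analysis* 35, 1998.

[14] F. Natterer. *The Mathematics of Computerized Tomography*. Wiley, 1986.

[15] J. R. Dorronsoro. A characterization of potential spaces. *Proceedings of the American Mathematical Society* 95, 1985.

[16] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

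[17] P. Hartman. On functions representable as a difference of convex functions. *Pacific Journal of Mathematics* 9, 1959.
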